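# Sharp bounds for on-line approximation of the consecutive ones matrix augmentation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veldhorst proved that there are clean square $\{0,1\}$-matrices for which every column order either is far from optimal or becomes so when a suitable column is inserted. We determine the size of this loss. For matrices with $n$ columns its worst-case value is $\Theta(n^{2/3})$, and for clean square matrices it is $\Theta((n/\log n)^{2/3})$. We also find the best ratios of on-line algorithms with a mixer of size $s=s(n)$, under a mild regularity condition on $s$. If $s$ columns may be moved per step, the best ratio is $\Theta(n/(s+1))$. If every column may be shifted by $s$ positions per step, it is $\Theta(n/(s+1)^{1/3})$ for $s\le\gamma n$ with fixed $\gamma<1/2$, and it is bounded for $s\ge\lfloor n/2\rfloor$. The lower bounds for mixers hold for randomized algorithms on inputs fixed in advance. The matching algorithms are deterministic, and their running time is not restricted.

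**Key words.** consecutive ones property, sparse matrix storage, on-line algorithms, recourse, linear arrangement

A sparse matrix can be stored by keeping, of each row, only the stretch from its first to its last nonzero element. The space needed depends on the order of the columns. Finding a best order is the CONSECUTIVE ONES MATRIX AUGMENTATION problem, which is NP-hard [2]. A natural heuristic takes the columns one at a time and inserts each into the order built so far.

Veldhorst [10, Theorem 3.1] showed that no such heuristic has a bounded error factor, and that the last insertion alone is enough to defeat it. He extended this to algorithms with a *mixer*, which may rearrange the old columns a little at each step, for mixers of size at most $n^{1-\varepsilon}$. His results leave open how large the error must be and how large a mixer removes it.

Section 1 gives the definitions and discusses earlier work. In § 2 we construct a family of hard matrices. In § 3 we prove the main theorem, which gives the exact order of the loss caused by one insertion. On clean square matrices it is $(n/\log n)^{2/3}$, whereas the matrices of [10, Theorem 3.1] give only $\sqrt n$. In § 4 we prove matching upper and lower bounds for the two mixers of [10]. They behave very differently. With size $n/3$, for example, the first permits a bounded ratio, while the best ratio with the second is $\Theta(n^{2/3})$.

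## 1. Column orders and storage

### 1.1. Definitions

All matrices are $\{0,1\}$-matrices, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We identify a row with the set of columns in which it has a one. Equal rows are counted with multiplicity. An *order* $\pi$ assigns the positions $1,\dots,n$ bijectively to the $n$ columns. For a nonempty set $e$ of columns put
$$span_\pi(e)=\max_{x\in e}\pi(x)-\min_{x\in e}\pi(x)+1,$$
and put $span_\pi(\emptyset)=0$. Let $store(A,\pi)$ be the sum of the spans of the rows of $A$, and let $opt(A)=\min_\pi store(A,\pi)$. Ratios are taken only for nonzero matrices.

Deleting columns does not increase $opt$. The number of nonempty rows is at most $opt(A)$. Hence every order satisfies the *trivial bound* $store(A,\pi)\le n\cdot opt(A)$.

As in [10], a matrix is *clean* if its rows are distinct, its columns are distinct and nonzero, and every row has at least two ones and at least one zero. We write $A|u$ for $A$ with the column $u$ appended, and $A_t$ for the first $t$ columns of $A$.

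DEFINITION 1.1. The *insertion loss* $\rho(A)$ is the least $c$ for which there is an order $\pi$ of $A$ such that

(i) $store(A,\pi)\le c\cdot opt(A)$, and

(ii) every column $u$ can be inserted into $\pi$ so that the resulting order $\pi'$ has $store(A|u,\pi')\le c\cdot opt(A|u)$.

To *sort by* a function $h$ is to order the columns by increasing $h$, breaking ties by column number.

LEMMA 1.1. *Let $h$ be an integer function that takes no value more than $\kappa$ times, and let $\pi$ be obtained by sorting by $h$. Then $span_\pi(e)\le\kappa(\max_e h-\min_e h+1)$ for every nonempty $e$.*

*Proof.* Every column between the ends of $e$ has its $h$-value in $[\min_e h,\max_e h]$. □

To *fold* an order $\sigma$ at a nonempty set $Z$ of columns is to sort by $h(x)=\min_{z\in Z}|\sigma(x)-\sigma(z)|$. By the lemma, folding multiplies each span by at most $2|Z|$. The columns of $Z$ come first, and every column $x$ gets a position at most $2|Z|(h(x)+1)$.

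### 1.2. Earlier work

In our notation the main theorem of [10] reads as follows.

THEOREM 1.2 (Veldhorst [10, Theorem 3.1]). *For every $c\ge1$ there are arbitrarily large clean square matrices $A$ with $\rho(A)>c$.*

No rate is stated there. Taking about $\sqrt n$ blocks of size about $\sqrt n$ in its proof gives $\rho(A)=\Omega(\sqrt n)$. I know of no later improvement of this bound or of the results on mixers.

If every row has two ones, then $store$ is the cost of a linear arrangement of a graph plus the number of its edges. MINIMUM LINEAR ARRANGEMENT can be approximated in polynomial time within $O(\log n)$ [8], and even within $O(\sqrt{\log n}\log\log n)$ [3], [5]. A recent preprint of Bonnet [1] shows that every constant factor is NP-hard. Our lower bounds are of another kind, since they hold whatever the running time. Dynamic and on-line linear arrangement are studied in [6] and [4]. There the vertices are fixed, edges or requests arrive, and rearrangements are charged by their total cost.

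Several ideas used below are borrowed. The plan of § 2 is Veldhorst's: an order is either bad already, or has two distant parts that a new column can join. Cutting at a cheap place found by averaging is standard in layout algorithms (cf. [8]). Replacing a solution gradually while new input arrives is the method of global rebuilding [7]. It is used in [9] to bound the number of changes per step in a set cover.

## 2. Examples of hard matrices

We place many small, heavily used sets of columns on a cycle. The cycle makes it expensive to keep all of these sets close together. A few runs of consecutive sets can nevertheless be gathered cheaply, once it is known which runs are needed.

DEFINITION 2.1. Let $N\ge16$ and $K,q,b$ be positive integers with $Kq^3b\le N$. Put $g=Kq$ and $k=Kq^2$. Place $N$ columns on a cycle and divide it into $k$ arcs, the *cells*, each with $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$ columns. The first $b$ columns of a cell are its *hub*. Combine the cells into $g$ *groups* of $q$ consecutive cells, numbered cyclically by $\mathbf Z_g$. A *ring matrix* $A$ has two kinds of rows.

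(i) The *ring rows* are arcs of two or three columns. Each pair of neighbouring columns lies in exactly one of them.

(ii) Each hub has $q$ *hub rows*, which are nonempty subsets of that hub.

For $z\in\mathbf Z_g$ and a $K$-element set $I\subseteq\mathbf Z_g$, the matrix $A(z,I)$ is $A$ followed by columns $u_i$ $(i\in I)$. The ones of $u_i$ are exactly in the hub rows of the groups $i$ and $z-i$.

LEMMA 2.1. $opt(A)\le opt(A(z,I))=O(N)$.

*Proof.* Give each set of groups $\{i,z-i\}$ a block of consecutive positions. The block holds these one or two groups, each in its order along the cycle, and whichever of $u_i,u_{z-i}$ exist. Arrange the blocks by the distance of $i$ from $z/2$ on the circle $\mathbf R/g\mathbf Z$. Neighbouring groups then lie in equal or neighbouring blocks. In the at most $K$ blocks that contain a new column, move the new columns and the hubs to the front of the block, keeping each hub intact.

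A block has $O(N/g)$ columns, so every ring row has span $O(N/g)$. A ring row has span at most 3 unless it crosses the boundary of a group or of a moved hub. There are at most $g+4Kq=5g$ such boundaries. So the ring rows cost $O(N)$.

The moved hubs have at most $2Kq^2$ hub rows, each of span at most $2qb+2$. The other hub rows number at most $Kq^3$ and have span at most $b$. Together they cost $O(Kq^3b)=O(N)$. □

PROPOSITION 2.2. *Let $0<\varepsilon\le1/8$, $N\ge2/\varepsilon$, $\Delta\ge0$ and $D=(1-4\varepsilon)N-\Delta>0$. Let $\pi$ be any order of a ring matrix $A$. For each $(z,I)$, let $\pi_{z,I}$ be an order of $A(z,I)$ in which the distance between any two columns of $A$ is at least their distance in $\pi$ minus $\Delta$. If $z$ and $I$ are uniform and independent, then*
$$store(A,\pi)+\mathbf E\,store(A(z,I),\pi_{z,I})\ \ge\ \varepsilon^2kD/64 .$$

*Proof.* We may assume $store(A,\pi)<\varepsilon^2kN/8$. Call a cell *wide* if its span in $\pi$ exceeds $\varepsilon N$. The span of a wide cell is at most the total span of the ring rows having at least two columns in it. No ring row is counted for two cells. So fewer than $\varepsilon k/8$ cells are wide.

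A cell has at most $2N/k$ columns. Hence the first $\lfloor\varepsilon N\rfloor\ge\varepsilon N/2$ positions meet at least $\varepsilon k/4$ cells. At least $\varepsilon k/8$ of these are not wide, and their hubs lie within the first $2\varepsilon N$ positions. Call these hubs *left*. In the same way we get at least $\varepsilon k/8$ *right* hubs within the last $2\varepsilon N$ positions. In $\pi_{z,I}$, each column of a left hub is at distance at least $D$ from each column of a right hub.

Let group $i$ have $\ell_i$ left hubs and $r_i$ right hubs. For $i\in I$, form $q\min(\ell_i,r_{z-i})\ge\ell_ir_{z-i}$ disjoint pairs of hub rows, each with one row from a left hub of group $i$ and one from a right hub of group $z-i$. No row is used for two values of $i$. Both rows of a pair contain $u_i$, so their spans add up to at least $D$. Therefore
$$\mathbf E\,store(A(z,I),\pi_{z,I})\ge D\,\mathbf E\sum_{i\in I}\ell_ir_{z-i}
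=DK\,\frac{\sum_i\ell_i}{g}\,\frac{\sum_ir_i}{g}\ge DK\Big(\frac{\varepsilon q}{8}\Big)^2 .\qquad\square$$

## 3. A sharp negative result

THEOREM 3.1. *As $n\to\infty$:*

(i) *The largest insertion loss of a matrix with $n$ columns is $\Theta(n^{2/3})$.*

(ii) *The largest insertion loss of a clean matrix with $n$ columns is $\Theta((n/\log n)^{2/3})$. This order is attained by clean $n\times n$ matrices with at most $3n$ ones.*

Here "largest" means the supremum over all numbers of rows.

*Proof of the lower bounds.* Take a ring matrix $A$ with $N=n$ and $K=1$. An insertion decreases no distance, so Proposition 2.2 applies with $\Delta=0$ and $\varepsilon=1/8$. Thus, for every order $\pi$, either $store(A,\pi)=\Omega(nq^2)$, or there is a column for which even the best insertion gives storage $\Omega(nq^2)$. By Lemma 2.1, $\rho(A)=\Omega(q^2)$.

For (i) take $b=1$ and $q=\lfloor n^{1/3}\rfloor$.

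For (ii) take $b=\lceil\log n\rceil+4$ and $q=\lfloor(n/b)^{1/3}\rfloor$. As the rows of a hub choose $q$ distinct subsets containing its first four columns. As ring rows choose $q^3$ triples and $n-2q^3$ pairs. With the $q^3$ hub rows this makes exactly $n$ rows. They are distinct and contain at most $3n$ ones in all. Each has between 2 and $b<n$ ones. The ring rows alone make the columns nonzero and distinct. So $A$ is clean. □

For the upper bounds we use the following setting. Let $A$ be nonzero with $n$ columns, let $\sigma$ be an optimal order of $A$, and put $v=opt(A)$. The *anchor* $\alpha(e)$ of a nonempty row $e$ is its leftmost column in $\sigma$. Let $A'$ be $A$ followed by at most $K$ new columns, and put $v'=opt(A')\ge v$. Let $E$ be the family of nonempty rows of $A$ that get a one in a new column.

Fold $\sigma$ at a set $Z$ to obtain $\pi$. Place the new columns in front, in any order, to obtain $\pi'$. A row $e\in E$ then has span at most $K+\pi(\alpha(e))+span_\pi(e)$. A row that is empty in $A$ has span at most $K$. Hence
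$$store(A',\pi')\le(2|Z|+K)\,v'+\sum_{e\in E}\pi(\alpha(e)).\tag{1}$$

Call a family $F$ of rows of $A$ *$\beta$-sparse* if every set $S$ of columns contains at most $\beta|S|$ members of $F$. This holds in particular if no column anchors more than $\beta$ members.

LEMMA 3.2. *If $F\subseteq E$ is $\beta$-sparse, then $|F|\le\sqrt{8\beta Kv'}$.*

*Proof.* Take an optimal order of $A'$ and put $r=|F|/(4\beta K)$. At most $2Kr$ old columns are at distance less than $r$ from a new column. They contain every member of $F$ whose row in $A'$ has span at most $r$. There are therefore at most $2Kr\beta=|F|/2$ such members. The others give $v'\ge r|F|/2$. □

PROPOSITION 3.3. *For every $K\ge1$, every matrix $A$ with $n$ columns has an order $\pi$ with the following property. For every extension $A'$ of $A$ by at most $K$ columns, placing the new columns in front of $\pi$, in any order, gives storage $O(K+(n^2K)^{1/3})\cdot opt(A')$.*

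*Proof.* For the zero matrix this is immediate. Otherwise put $R=(n^2K)^{1/3}$. Let $Z$ consist of one arbitrary column and all columns that anchor more than $v/R$ rows. Then $|Z|\le2R$. Rows anchored in $Z$ contribute at most $2Rv'$ to the sum in (1). The other rows of $E$ form a $(v/R)$-sparse family. By Lemma 3.2 they contribute at most $n\sqrt{8K/R}\,v'=\sqrt8\,Rv'$. □

*Proof of the upper bounds in Theorem 3.1.* Part (i) is Proposition 3.3 with $K=1$.

For (ii) let $A$ be clean, so that $v\ge n$, and let $K=1$. Put
$$\lambda=\log n,\qquad R=(n/\lambda)^{2/3},\qquad L=\lceil\lambda^2\rceil,\qquad W=\frac{v}{R\lambda}\ge\sqrt R .$$
Take $n$ so large that $2Ln^{1/4}\le\sqrt R$. A nonempty row is *short* if its span in $\sigma$ is at most $L$, and *long* otherwise. Divide $\sigma$ into *windows* of $L$ consecutive columns; the last may be smaller. A window is *crowded* if it anchors more than $W$ short rows. Let $Z$ consist of one arbitrary column together with

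(a) the columns that anchor more than $v/R$ rows,

(b) the columns that anchor more than $v/(RL)$ long rows,

(c) one column from each crowded window.

*Claim 1.* $|Z|=O(R)$.

*Proof of Claim 1.* There are at most $v$ rows and at most $v/L$ long rows. So (a) and (b) give at most $R$ columns each. Since the rows are distinct, a window anchors at most $L2^{\lambda/4}\le W/2$ rows of span at most $\lambda/4$. The rows anchored in a crowded window therefore have total span at least $W\lambda/8=v/(8R)$. So at most $8R$ windows are crowded.

*Claim 2.* The short rows anchored in uncrowded windows form an $8v/(R\lambda^2)$-sparse family.

*Proof of Claim 2.* Suppose a set $S$ has $j$ columns in the union of an uncrowded window and the next window. The number of short rows anchored in the former window and contained in $S$ is at most
$$\min(W,2^j-1)\le\frac{jW}{\log(W+1)}\le\frac{4jW}{\lambda}.$$
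The first inequality is clear for $j\ge\log(W+1)$, and for smaller $j$ it follows from the convexity of $2^j-1$. The second uses $W\ge n^{1/4}$. Summed over the windows, the numbers $j$ total at most $2|S|$. This proves the claim.

By Claim 1, $store(A,\pi)=O(R)v$. It remains to bound the sum in (1), which we split into three parts.

*Rows anchored in $Z$.* These contribute at most $|Z|v'=O(R)v'$.

*Other rows anchored in crowded windows.* By (a) and Lemma 3.2, $E$ contains $O(v'/\sqrt R)$ of them. By (c) their anchors have positions at most $2|Z|L$. They contribute $O(L\sqrt R)v'=O(R)v'$.

*All remaining rows.* By (b) and Claim 2 they form a $9v/(R\lambda^2)$-sparse family. So $E$ contains $O(v'/(\lambda\sqrt R))$ of them. They contribute $O(n/(\lambda\sqrt R))v'=O(R)v'$.

The set $Z$ does not depend on the new column. Hence $\rho(A)=O(R)$. □

*Remark.* The matrices of [10, Theorem 3.1] have exactly two ones in each column. For such a matrix $E$ is 2-sparse and $v'\ge n$. Lemma 3.2 and (1), with $|Z|=1$, then give $\rho(A)=O(\sqrt n)$. So no finer analysis of those matrices could yield Theorem 3.1.

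## 4. Extensions to algorithms with mixers

An *on-line algorithm* produces in step $t$ an order $\pi_t$ of $A_t$ that depends only on $A_t$. Let $\pi_{t+1}^-$ be $\pi_{t+1}$ with column $t+1$ deleted. Let $s$ be an integer function with $0\le s(t)\le t$.

DEFINITION 4.1 (cf. [10, § 4.2]). An on-line algorithm is an *$s$-mix1 algorithm* if $\pi_t$ and $\pi^-_{t+1}$ always agree after the deletion of some set of at most $s(t)$ columns, the *moved* columns. It is an *$s$-mix2 algorithm* if always $|\pi^-_{t+1}(x)-\pi_t(x)|\le s(t)$ for all $x\le t$.

For $s=0$ both classes are the on-line column insertion algorithms of [10]. The *ratio* of an algorithm is the supremum of $store/opt$ over matrices with at most $n$ columns. These matrices need not be clean. A randomized algorithm is a probability distribution on deterministic ones, and its ratio is defined with the expected storage.

DEFINITION 4.2. The function $s$ is *regular* if it is nondecreasing and there is a constant $C$ such that $(s(n)+1)/n\le C(s(t)+1)/t$ whenever $1\le t\le n$.

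All functions $\lfloor\gamma n^\theta\rfloor$ with $0\le\gamma,\theta\le1$ are regular. Implied constants below may depend on $C$. For regular $s$, the functions $t/(s(t)+1)$ and $t/(s(t)+1)^{1/3}$ are nondecreasing up to a constant factor. So it suffices to prove the upper bounds at each step $t$, with $t$ in place of $n$.

### 4.1. Moving a limited number of columns

THEOREM 4.1. *Let $s$ be regular. Every randomized $s$-mix1 algorithm has ratio $\Omega(n/(s(n)+1))$, and some deterministic $s$-mix1 algorithm has ratio $O(n/(s(n)+1))$.*

*Proof of the lower bound.* Put $q=36(s(n)+1)$, $K=\lfloor n/(2q)\rfloor$ and $N=Kq$. If $K=0$ there is nothing to prove. Otherwise $N\ge n/4$ and $N+K\le n$.

Present the $N\times N$ identity matrix. Partition its rows uniformly at random into $K$ parts of size $q$, and present the indicator columns of the parts. Putting each new column beside the identity columns of its part shows that $opt\le N(q+1)$.

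Fix a deterministic algorithm. Let part $i$ have $\ell_i$ identity columns in the first third of $\pi_N$ and $r_i$ in the last third. Within part $i$ form $\min(\ell_i,r_i)\ge\ell_ir_i/q$ disjoint pairs, each with one column of either kind. Since $\mathbf E\,\ell_ir_i\ge q(q-1)/9$, the expected number of pairs is at least $N/18$.

In the last $K$ steps at most $Ks(n)\le N/36$ columns are moved, and the others keep their relative order. So on average at least $N/36$ pairs have neither column moved. More than $N/4$ unmoved columns of the middle third remain between the columns of such a pair. The two rows of the pair share a new column, so their spans add up to at least $N/4$. The expected storage is thus at least $N^2/144$.

The input distribution does not depend on the algorithm. Averaging gives the ratio bound $N/(144(q+1))$ for randomized algorithms as well. □

The upper bound needs some preparation. Fix an optimal order $\sigma_t$ of each $A_t$ and put $v_t=\max(1,opt(A_t))$. For $T\subseteq[t]$ let $cut_t(T)$ be the number of rows of $A_t$ that meet both $T$ and $[t]\setminus T$. Note that
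$$cut_\tau(T\cap[\tau])\le cut_t(T)\qquad(\tau\le t).\tag{2}$$

DEFINITION 4.3. A *piece* $(T,\tau)$ is a set $T\subseteq[\tau]$ listed in the order $\sigma_\tau$. Its *date* is $\tau$. A *cover* at step $t$ is a list of pieces with nonincreasing dates, all at most $t$, whose union is $[t]$. The *order of the cover* is obtained by concatenating the pieces and keeping the first occurrence of each column.

LEMMA 4.2. *The order $\pi$ of a cover satisfies $store(A_t,\pi)\le\sum_{(T,\tau)}\big(v_\tau+t\cdot cut_\tau(T)\big)$.*

*Proof.* Charge a nonempty row $e$ of $A_t$ to the first piece $(T,\tau)$ that meets it. Every column of $e$ lies in this piece or in one further down the list, so $e\subseteq[\tau]$. If $e\subseteq T$, its span is at most its span in $\sigma_\tau$. Otherwise it is counted in $cut_\tau(T)$ and has span at most $t$. □

The *load* of a gap between two consecutive columns of a piece is the number of rows that meet the piece on both sides of the gap.

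LEMMA 4.3. *Let $a\ge1$ be an integer. A nonempty piece $(T,\tau)$ can be divided into at most $\lceil|T|/a\rceil$ intervals, called chunks, of at most $2a$ columns each, so that the dividing gaps have total load at most $v_\tau/a$.*

*Proof.* The loads of all gaps add up to at most $v_\tau$. Split the gaps from the left into runs of $a$, and divide at a gap of least load in each complete run. □

If $P$ is the prefix of $T$ ending at a gap of load $\ell$, then
$$cut_\tau(P)\le cut_\tau(T)+\ell.\tag{3}$$

**The algorithm.** We maintain a cover and output its order. Each new column is covered at once by a small piece. Small pieces of similar cost are later replaced by one large piece, a chunk at a time.

Step 1 creates the piece $(\{1\},1)$. For each power of two $M\ge2$, the steps $M/2<t\le M$ form an *epoch*, in which we put $a=\lfloor s(M/2)/16\rfloor$. If $a=0$, step $t$ only adds the piece $(\{t\},t)$. Otherwise it has the four parts below. Classes and jobs are local to the epoch. At its end, unfinished jobs are abandoned and their pieces are left as they stand.

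1. *Small piece.* Choose $T_t\subseteq[t]$ with $t\in T_t$ and $|T_t|\le2a$ so as to minimize $cut_t(T_t)$. Add $(T_t,t)$ to the cover. The *class* of column $t$ and of this piece is the least number $c=2^i$ $(i\in\mathbf Z)$ with $c\ge\max(cut_t(T_t),v_t/M)$.

2. *Job creation.* For each class $c$ that has occurred, define
$$\nu_c(t)=\min_U\big(cut_t(U)/c+|U|/a\big),$$
where $U\subseteq[t]$ ranges over the sets containing all columns of class $c$ so far. Now let $c$ be the class of column $t$. Suppose the number $f$ of columns of class $c$ not yet assigned to a job is at least $\nu_c(t)$. Then assign them to a new *job* of class $c$, date $t$ and size $f$. Its *large piece* is $(U,t)$ for a minimizing $U$, divided as in Lemma 4.3. The job consists of the following *operations*, in this order:
   - write the chunks of its large piece into the cover, one by one from the left, at the place required by the date;
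   - erase the chunks of the large piece of the preceding job of class $c$, if there is one, one by one from the right;
   - erase the small pieces of its $f$ columns, one by one.

3. *Work.* Perform six rounds of the scheduler described below.

4. *Base piece.* Unless it is complete, write the next chunk of the piece $([M/2],M/2)$, divided as in Lemma 4.3. This piece stands directly ahead of the pieces of earlier epochs. When it becomes complete, discard those pieces.

The *exposure* of a job is the load of the gap at which its partly written or partly erased large piece currently ends. It is 0 if there is no such piece. A job of date $\tau$ is *$c$-safe* while its exposure is at most $\sqrt{cv_\tau/a}$.

The scheduler keeps the started, unfinished jobs on a stack. The other unfinished jobs are *waiting*. In a round it first considers the oldest waiting job of the largest waiting class $c$, if there is one. It pushes this job if the stack is empty, or if the top job has class less than $c$ and is $c$-safe. It then performs one operation of the top job, if there is one, and pops that job if it is finished.

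Classes increase strictly up the stack. So the jobs of one class are executed one after another, in order of creation. A piece is thus erased only when the columns of its class that it was meant to cover lie in a complete newer large piece. The columns of earlier epochs stay covered by the old pieces or by the base piece. Hence we always have a cover.

The base piece has at most $M/2$ chunks, so it is completed within the epoch. Discarding the pieces behind it does not alter the order. Apart from that, a step writes or erases at most $2a+12a+2a\le s(t-1)$ occurrences of columns. All other columns keep their relative order. So this is an $s$-mix1 algorithm.

*Proof of the upper bound in Theorem 4.1.* Consider the end of a step $t$ in an epoch with $a\ge1$. Write $V=v_t/a$ and $\nu_c=\nu_c(t)$. Sums over $c$ run over the classes that have occurred.

By (2), $\nu_c(t)$ is nondecreasing in $t$. Hence, after each step, fewer than $\nu_c$ columns of class $c$ are unassigned, and a job of date $\tau$ has size $f=\lceil\nu_c(\tau)\rceil$. Its large piece has at most $af$ columns and so at most $f$ chunks. The preceding job of its class has size at most $f$. Thus *a job of size $f$ has at most $3f$ operations.*

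*Claim 1.* $\sum_c c(\nu_c+1)=O(V)$ and $\sum_c\sqrt{cV}=O(V)$.

*Proof of Claim 1.* For $c<2v_t/M$, the choice $U=[t]$ gives $\nu_c+1\le2M/a$. These classes contribute at most $8V$.

For the other classes, divide $([t],t)$ as in Lemma 4.3. Let $\mu(P)$ be the sum of the loads at the two ends of a chunk $P$, the ends of the whole order having load 0. Then $cut_t(P)\le\mu(P)$ and $\sum_P\mu(P)\le2V$. Let $U_c$ be the union of the chunks with $\mu(P)>c/2$, and let $m_c$ be their number.

A column $x$ of class $c\ge2v_t/M$ has $cut_x(T_x)>c/2$. If $P$ is its chunk, then $P\cap[x]$ was a candidate for $T_x$. So (2) gives $\mu(P)>c/2$. Therefore $U_c$ contains all columns of class $c$, and $m_c\ge1$.

Each end of a maximal run of chunks of $U_c$ is an end of the order or borders a chunk with $\mu\le c/2$. So $cut_t(U_c)\le cm_c$. Also $|U_c|\le2am_c$. Hence $\nu_c+1\le4m_c$, and
$$\sum_c cm_c\le\sum_P\ \sum_{c<2\mu(P)}c\le4\sum_P\mu(P)\le8V .$$
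This proves the first bound. In particular the largest class is $O(V)$. The second bound follows by summing a geometric series.

*Claim 2.* Put $S_c=\sum_{c'\ge c}\nu_{c'}$. The cover contains at most $3S_c+\sqrt{V/c}$ small pieces of class $c$.

*Proof of Claim 2.* Call a job *high* if its class is at least $c$, and *low* otherwise. A small piece of class $c$ in the cover belongs to an unassigned column or to an unfinished high job. There are at most $\nu_c\le S_c$ of the first kind. So we may assume that some high job is unfinished.

Let $t_0<t$ be the last step of the epoch at whose end no high job was unfinished, or let $t_0=M/2$ if there is no such step. Let $F$ be the total size of the high jobs created after step $t_0$. These include all unfinished high jobs. Their columns either were unassigned after step $t_0$ or arrived later, so
$$F\le S_c+(t-t_0).\tag{4}$$

In each of the $6(t-t_0)$ rounds after step $t_0$ some high job is unfinished. Hence each of these rounds performs an operation, and none pushes a low job. If a low job receives the operation, then a high job is waiting and was not pushed. The low job is then not $c'$-safe for some $c'\ge c$, and so it is not $c$-safe.

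After step $t_0$ the stack holds only low jobs. Each of them except the top one is safe for the class of the job above it, and is therefore $c$-safe. These jobs receive no operation in the rounds considered. So at most one low job receives operations.

By Lemma 4.3, the exposures of that job before its successive operations add up to at most $2v_\tau/a$, where $\tau$ is its date. It is therefore not $c$-safe before at most $2\sqrt{v_\tau/(ac)}\le2\sqrt{V/c}$ of them. It follows that
$$6(t-t_0)\le3F+2\sqrt{V/c}.$$
With (4) this gives $F\le2S_c+\sqrt{V/c}$, which proves the claim.

Call $cut_\tau(T)+v_\tau/M$ the *weight* of a piece $(T,\tau)$. By Lemma 4.2, the storage is at most $M$ times the total weight.

*Claim 3.* The pieces written in this epoch and still present have total weight $O(V)$.

*Proof of Claim 3.* A small piece of class $c$ has weight at most $2c$. Since $\sum_ccS_c\le2\sum_cc\nu_c$, Claims 1 and 2 bound the weight of all small pieces by $O(V)$.

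At most two large pieces of each class $c$ are present. The date $\tau$ of such a piece is the number of a column of class $c$, so $v_\tau/M\le c$. By (3), its weight is at most $c(\nu_c+1)$, plus the exposure of a job on the stack if the piece is partial. The top job has exposure at most $V$. Every other job on the stack has exposure at most $\sqrt{c'V}$, where $c'$ is the class of the job above it. These classes are distinct. By Claim 1 the large pieces weigh $O(V)$ in all.

Finally, by (3) the base piece has weight at most $2V$. This proves the claim.

Suppose the preceding epoch had parameter $a'=\lfloor s(M/4)/16\rfloor\ge1$. Then the cover contains only pieces written in that epoch and in the present one. Apply Claim 3 to both, noting that $a\ge a'$ and that replacing $M/2$ by $M$ does not increase a weight. The storage is $O(Mv_t/a')$. By regularity this is $O(t/(s(t)+1))\,v_t$.

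In all other epochs regularity gives $s(t)=O(1)$, and the trivial bound suffices. □

### 4.2. Shifting all columns a limited distance

THEOREM 4.4. (i) *Let $s$ be regular, with $s(n)\le\gamma n$ for a fixed $\gamma<1/2$. Every randomized $s$-mix2 algorithm has ratio $\Omega(n/(s(n)+1)^{1/3})$, with a constant depending on $\gamma$. Some deterministic $s$-mix2 algorithm has ratio $O(n/(s(n)+1)^{1/3})$.*

(ii) *If $s(t)\ge\lfloor t/2\rfloor$ for all $t$, some deterministic $s$-mix2 algorithm has bounded ratio.*

*Proof of the lower bound in* (i). Let $n$ be large and write $s=s(n)$. If $s\le n/32$, put
$$N=\lfloor n/2\rfloor,\qquad K=\lceil n/(32(s+1))\rceil,\qquad\varepsilon=1/8 .$$
Otherwise put $N=n-1$, $K=1$ and $\varepsilon=(1-2\gamma)/8$. Take a ring matrix $A$ with $b=1$ and $q=\lfloor(N/K)^{1/3}\rfloor$. In both cases $N+K\le n$ and $k=Kq^2=\Omega(n/(s+1)^{1/3})$.

One step decreases the distance between two columns by at most $2s$. So Proposition 2.2 applies to the outputs of any deterministic $s$-mix2 algorithm, with $\Delta=2sK$. In the first case $\Delta\le n/8$ and $D\ge n/8-1$. In the second case $D\ge(1/2-\gamma)n-1$.

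Now average over the random choices of the algorithm. Either $A$ or some $A(z,I)$ has expected storage $\Omega(kn)$. By Lemma 2.1 its optimum is $O(n)$. □

*Proof of the upper bound in* (i). We pass gradually from one order given by Proposition 3.3 to the next.

Let $t_0$ be the first step with $s(t_0)\ge6$. Up to that step, or forever if there is none, insert each new column in front. Put $t_{-1}=0$, and for $j\ge0$ put
$$\delta_j=\lfloor s(t_j)/6\rfloor,\qquad K_j=\lceil3t_j/\delta_j\rceil,\qquad t_{j+1}=t_j+K_j\le4t_j .$$
Then $K_j+K_{j+1}=O(t_j/s(t_j))$.

For $j\ge0$, let $p_j$ on $[t_j]$ be the order that Proposition 3.3 gives for $A_{t_j}$ and $K=K_j+K_{j+1}$. For $j\ge-1$ and $x>t_j$, put $p_j(x)=t_j+1-x$. For $t\ge t_j$, the function $p_j$ maps $[t]$ bijectively onto an interval of integers, with the later columns in front. For $j\ge0$ and $t_j\le t\le t_{j+2}$, sorting by $p_j$ therefore gives storage $O(t_j/s(t_j)^{1/3})\cdot opt(A_t)$.

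In step $t=t_j+i$, where $0\le i\le K_j$, sort by
$$h(x)=\min\big(p_{j-1}(x),\ p_j(x)+t_j-i\delta_j\big).\tag{5}$$
For $i=0$ the minimum is always attained by the first term. For $i=K_j$ it is always attained by the second, because $p_j-p_{j-1}\le2t_j$. So the two definitions at step $t_{j+1}$ give the same order.

The function $h$ takes no value more than twice. When $i$ increases by one, its value at each old column decreases by an amount between 0 and $\delta_j$. Two columns can therefore exchange their relative order only if their old values differ by at most $\delta_j$. Each column is shifted by at most $2(2\delta_j+1)\le s(t_j)$ positions. So this is an $s$-mix2 algorithm.

On any set of columns, $\max h-\min h$ is at most the larger of the corresponding differences for $p_{j-1}$ and $p_j$. By Lemma 1.1, every span is at most twice the sum of the spans obtained by sorting by $p_{j-1}$ and by $p_j$. For $j\ge1$, regularity now gives the required ratio. Before step $t_1$, or if $t_0$ does not exist, we have $s(t)=O(1)$ and the trivial bound suffices. □

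*Proof of* (ii). Run the construction (5) for the function $\lfloor t/20\rfloor$, but take $p_j=\sigma_{t_j}$ on $[t_j]$. Call the resulting orders $\omega_t$. The numbers $K_j$ are now bounded. Choose an integer constant $K\ge t_1$ with $K\ge K_j+K_{j+1}$ for all $j$.

At step $t$, let $Z$ be the set of the $\min(K,t)$ most recent columns. Every other column is already ordered by both of the optimal orders used in (5). The span estimate above therefore gives
$$\sum_e span_{\omega_t}(e\setminus Z)\le4\,opt(A_t).\tag{6}$$

The *left half* of $\omega_t$ consists of its first $\lfloor t/2\rfloor$ columns, and the *right half* of the rest. Number the left half $-1,-2,\dots$ and the right half $1,2,\dots$, going outwards from the middle. Let $y(x)$ be the number of column $x$. Let $d(x)$ be one plus the distance from $x$ to $Z$ in $\sigma_t$. Put
$$H(x)=\operatorname{median}\big(-2Kd(x),\ y(x),\ 2Kd(x)\big).$$
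For $t$ below a sufficiently large constant we output $\omega_t$, and the trivial bound applies. From then on we sort by $H$.

*Storage.* The function $H$ takes no value more than $2K+1$ times. On a row $e$ that avoids $Z$, we have $\max H-\min H\le2K\,span_{\sigma_t}(e)+span_{\omega_t}(e)$. On a row that meets $Z$, we have $|H|\le2K\,span_{\sigma_t}(e)$. By Lemma 1.1 and (6), the storage is $O(opt(A_t))$.

*Shifts.* Since $H$ and $y$ have the same sign, the output has the same halves as $\omega_t$. Consider the passage from $t$ to $t+1$. While both outputs are the orders $\omega$, the shifts are at most $\lfloor t/20\rfloor$. So we may assume that $t$ is large.

At both steps each half has at most $\lfloor t/2\rfloor+1$ columns. A column that stays in its half is thus shifted by at most $\lfloor t/2\rfloor$.

A column that changes halves has $|y|\le r$ at both steps, where $r=t/20+2$. In either half, at most $r$ columns have $|y|\le r$, and at most $r$ have $2Kd\le r$. So at most $2r$ columns of the half have $|H|\le r$. The column is therefore within $2r$ positions of the middle in both outputs. Its shift is at most $t/5+O(1)\le\lfloor t/2\rfloor$. □

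Corollary 4.4 of [10] excludes a bounded ratio for both mixers when $s(n)\le n^{1-\varepsilon}$. Theorems 4.1 and 4.4 locate the thresholds.

COROLLARY 4.5. *Let running time be unrestricted.*

(i) *For regular $s$, an $s$-mix1 algorithm with bounded ratio exists if and only if $s(n)=\Omega(n)$.*

(ii) *For $s(n)=\lfloor\gamma n\rfloor$ with fixed $0<\gamma\le1$, the best ratio of an $s$-mix2 algorithm is $\Theta(n^{2/3})$ if $\gamma<1/2$, and $\Theta(1)$ if $\gamma\ge1/2$.*

We have not determined the best ratio of $s$-mix2 algorithms in the narrow range where $s(n)<\lfloor n/2\rfloor$ but $s(n)/n\to1/2$.
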